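# Structural Estimation of Markov Decision Processes from Short Trajectories: A Computational Threshold under Full Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long an agent must be observed before its reward can be estimated in polynomial time. For logit models with linear rewards and known dynamics, Zeng, Hong and Garcia showed that the discounted likelihood of infinite trajectories leads to a concave problem. Recorded trajectories are finite, and the usual substitute for length is coverage of the state space. We show that this substitution fails computationally. Let $H$ be the effective horizon, and suppose no policy ever visits a state with more than twice its initial probability. Then trajectories of length $H\log 2$ admit a polynomial-time estimator. For every $\delta>0$, trajectories of length $H^{1-\delta}$ in general do not, under the learning with errors assumption, although planning is easy and polynomially many trajectories suffice statistically. For a single cross-section, stationarity up to a factor $1\pm H^{-1}$ per period suffices, and $1\pm H^{-1+\delta}$ does not. Under a noisy parity assumption, an arbitrarily large polynomial gap in sample size remains with a constant horizon and choice probabilities bounded away from zero. In finite-horizon models, coverage gives a polynomial-time estimator for each fixed horizon, but polynomial dependence on the horizon is impossible under learning with errors.

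## 1. Introduction

We study the computational cost of recovering a model of dynamic choice when each decision maker is observed for only a limited number of periods. The task is known as dynamic discrete choice estimation in econometrics and as inverse reinforcement learning (IRL) in machine learning.

Rust (1987) estimated such models by maximizing a likelihood with a dynamic program nested inside it. Hotz and Miller (1993) and Aguirregabiria and Mira (2002) reduced the cost by inserting estimated choice probabilities for the agent's future behavior. These methods use individual state-action pairs. Once the dynamics are known, it does not matter to them whether the pairs come from long histories or from a cross-section. Recent methods for large state spaces share this feature. Kang, Yoganarasimhan and Jain (2025) prove global convergence through a Polyak–Łojasiewicz inequality. Van der Laan, Kallus and Bibaut (2025) reduce reward recovery to classification and regression under positivity and coverage conditions, taking an accurate classifier as given.

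A second line of work uses whole trajectories and obtains convex programs (Ziebart, Bagnell and Dey, 2010). Zeng, Hong and Garcia (2022) weight the log-likelihood of an infinite trajectory by the agent's own discount factor. The value functions then telescope, and for linear rewards both the expected likelihood and their sample surrogate are concave. They remark that Rust's objective lacks this property. Schlaginhaufen and Kamgarpour (2026) prove fast statistical rates for the finite-horizon convex program, again from complete trajectories.

The telescoping depends on how the agent is observed, which raises a question. *Does tractability require following the same agent for a full horizon, or is it enough that the data cover every state the agent could reach?* Coverage looks sufficient. A choice is a non-convex function of the reward only because of later choices, and under coverage those later choices also appear in the data, made by other agents.

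We show that coverage is not sufficient, and we locate the required trajectory length up to a factor $H^{\delta}$. The positive side (Theorem 1) is an elementary extension of the telescoping argument. The main result is the lower bound (Theorem 2). It rests on a Markov decision process whose own Bellman equation makes every single decision look random, although the reward is linear in the unknown parameter. To our knowledge, this is the first superpolynomial lower bound for a well-specified linear reward with known dynamics, efficient planning and bounded coverage.

Sec. 2 gives the model and reviews earlier lower bounds. Secs. 3 and 4 treat the tractable regime. Sec. 5 states the main result. Sec. 6 covers bounded choice probabilities and Sec. 7 covers finite horizons. The theorems are proved in the Appendix.

## 2. Background

### 2.1 The model

The state space $\mathcal S$ and action space $\mathcal A$ are finite, but $\mathcal S$ may be exponentially large. The kernel $P$, the initial distribution $\rho$ and the discount factor $\gamma=1-1/H$ are known. For the reward $r(s,a;\theta)=\phi(s,a)^\top\theta$, the soft Bellman equations are

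$$
Q_\theta(s,a)=r(s,a;\theta)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V_\theta(s'),\qquad V_\theta(s)=\log\sum_a e^{Q_\theta(s,a)}.
\tag{1}
$$

They have a unique solution, and the optimal policy is $\pi_\theta(a|s)=e^{Q_\theta(s,a)-V_\theta(s)}$.

We use two standard facts. First, $V_\theta(s)$ is the largest discounted sum of reward and entropy over all policies, so it is convex in $\theta$. Second, $\nabla Q_\theta(s,a)$ and $\nabla V_\theta(s)$ equal $\mathbb E\sum_{t\ge0}\gamma^t\phi(s_t,a_t)$ under $\pi_\theta$, started from $(s,a)$ and from $s$ respectively (Zeng, Hong and Garcia, 2022, proof of Lemma 2).

**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is convex and compact with diameter $B$. We have $\|\phi\|\le L_r$, and $0\le r\le C_r$ on $\Theta$. The expert policy is $\pi^{\rm E}=\pi_{\theta^*}$ for some $\theta^*\in\Theta$.

This assumption holds throughout. Let $\rho_t^\pi$ be the law of $s_t$ under $\pi$, and write $\rho_t^{\rm E}$ for the expert. The model has **coverage $C$** if $\rho_t^\pi\le C\rho$ for all $t$ and all policies, including history-dependent ones. This is the all-policy concentrability condition of offline reinforcement learning (Munos and Szepesvári, 2008).

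A family of models indexed by $N$ is **efficient** if two conditions hold.

- The quantities $p,H,B,C_r,L_r,|\mathcal A|$ and $\log|\mathcal S|$ are polynomially bounded in $N$.
- In time $\mathrm{poly}(N,l)$ and with error $2^{-l}$, one can sample $\rho$ and $P$, project onto $\Theta$, and evaluate $\phi$ and $\pi_\theta$ for any $\theta\in\Theta$.

Planning is thus easy by definition. We suppress these exponentially small numerical errors. An estimator may return any policy whose probabilities can be evaluated in polynomial time. A quantity is *negligible* if it is $N^{-\omega(1)}$.

### 2.2 Existing lower bounds

Without coverage, hardness is to be expected. Unobserved future decisions act like hidden threshold units, and these are hard to learn (Klivans and Sherstov, 2009). The closest result in spirit is that of Joshi et al. (2025), who show that iterated linear thresholds are easy to learn when all intermediate steps are shown and hard when only the final answer is shown. In our setting the intermediate decisions are all represented in the data. Only the links between them are missing.

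Other computational lower bounds concern finding or exploring with a good policy (Kane et al., 2023; Golowich, Moitra and Rohatgi, 2024), or imitation under misspecification (Rohatgi et al., 2025). The offline lower bounds of Wang, Foster and Kakade (2021) and Foster et al. (2022) hold under coverage conditions, but they are statistical.

Our problem has no statistical barrier. The discounted log-likelihood of a trajectory of any length is bounded by $H^2(C_r+\log|\mathcal A|)$ and is $2H^2L_r$-Lipschitz in $\theta$. By Hoeffding's inequality on a net of $\Theta$, exact maximum likelihood has excess risk at most $\epsilon$ from $\widetilde O(pH^4(C_r+\log|\mathcal A|)^2/\epsilon^2)$ trajectories.

## 3. The Likelihood of a Truncated Trajectory

The data are independent expert trajectories $(s_t,a_t)_{t<T}$ with $s_0\sim\rho$. The case $T=1$ is a cross-section. Define

$$
L_T(\theta)=\mathbb E\sum_{t<T}\gamma^t\log\pi_\theta(a_t|s_t),\qquad
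\mathcal E_T(\pi)=\sum_{t<T}\gamma^t\,\mathbb E_{s\sim\rho_t^{\rm E}}D_{\rm KL}\big(\pi^{\rm E}(\cdot|s)\,\|\,\pi(\cdot|s)\big).
$$

Then $\mathcal E_T(\pi_\theta)=L_T(\theta^*)-L_T(\theta)$, and $L_\infty$ is the objective of Zeng, Hong and Garcia. Under coverage $C$ we have $\mathcal E_T\le\mathcal E_\infty\le CH\mathcal E_T$, so the two criteria are polynomially equivalent.

Truncation adds one term to their identity.

**Lemma 1.** *For every $\theta$,*

$$
L_T(\theta)=\mathbb E\sum_{t<T}\gamma^t r(s_t,a_t;\theta)-\sum_s\big(\rho(s)-\gamma^T\rho_T^{\rm E}(s)\big)V_\theta(s).
\tag{2}
$$

*Hence $L_T$ is concave if $\Delta_T:=\sum_s\big(\gamma^T\rho_T^{\rm E}(s)-\rho(s)\big)_+$ is zero.*

**Proof.** By (1), $\mathbb E\log\pi_\theta(a_t|s_t)=\mathbb E[r(s_t,a_t;\theta)+\gamma V_\theta(s_{t+1})-V_\theta(s_t)]$. Multiply by $\gamma^t$ and sum. Concavity follows because each $V_\theta(s)$ is convex. ∎

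Since $\gamma^T\le e^{-T/H}$, we always have $\Delta_T\le e^{-T/H}$. Moreover, $\Delta_T=0$ in each of the following cases:

$$
\text{coverage } C \text{ and } T\ge H\log C;\qquad\qquad \rho_T^{\rm E}\le(1+T/H)\,\rho .
\tag{3}
$$

## 4. An Algorithm for the Tractable Regime

The sample likelihood need not be concave even when $L_T$ is. We therefore use each trajectory once, which gives unbiased gradients of $L_T$ itself.

**Algorithm 1.** Choose $\theta_0\in\Theta$. For $k=0,\dots,K-1$:

1. Take a new expert trajectory $(s_t,a_t)_{t<T}$.
2. For each $t<T$, simulate $\pi_{\theta_k}$ once from $(s_t,a_t)$ and once from $s_t$. Stop each simulation after $l$ steps with probability $(1-\gamma)\gamma^l$, $l\ge0$. Let $\phi_t$ and $\phi_t'$ be the features of the two final state-action pairs.
3. Set $\widehat g_k=H\sum_{t<T}\gamma^t(\phi_t-\phi_t')$ and $\theta_{k+1}=\mathrm{Proj}_\Theta\big(\theta_k+B\,\widehat g_k/(2H^2L_r\sqrt K)\big)$.

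Return $\widehat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{K-1}$.

**Theorem 1.** *Algorithm 1 satisfies*

$$
\mathbb E\,\mathcal E_T(\pi_{\widehat\theta})\le\frac{2H^2L_rB}{\sqrt K}+2HC_r\Delta_T .
$$

For an efficient family satisfying either case of (3), estimation is therefore **tractable**: expected error $\epsilon$ is reached in expected time $\mathrm{poly}(N,T,1/\epsilon)$.

## 5. Hardness under Coverage

Let $b$ be the least power of two that is at least $16N^2$, and let $q=b^2$. Let $\chi$ be the distribution on the integers in $[-N,N]$ with $\chi(e)\propto\exp(-\pi e^2/(9N))$.

**Assumption 2 (Learning with errors).** Draw a secret $\sigma\sim\chi^N$. A *planted* sample is $(w,\langle w,\sigma\rangle+e \bmod q)$, where $w$ is uniform on $\mathbb Z_q^N$ and $e\sim\chi$. A *null* sample is uniform on $\mathbb Z_q^N\times\mathbb Z_q$. No polynomial-time algorithm distinguishes a source of independent planted samples from a source of null samples with non-negligible advantage.

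This is the short-secret form (Applebaum et al., 2009) of the problem of Regev (2009), with a polynomial modulus. It is supported by reductions from worst-case lattice problems (Peikert, Regev and Stephens-Davidowitz, 2017).

**Theorem 2.** *Let $T=T(N)$ and $H=H(N)$ be polynomially bounded positive integers, computable in polynomial time, with $H\ge N^{30}T$. There is an efficient family of two-action models with $p=N^2+N+1$, and a distribution of $\theta^*$, such that the following hold for large $N$.*

*(i) For every policy $\pi$ and every $t\ge0$,*

$$
\Big\|\frac{\rho_t^\pi}{\rho}-1\Big\|_\infty\le\min\Big\{1,\;N^{30}\Big\lceil\frac tT\Big\rceil\frac TH\Big\}.
$$

*In particular, the model has coverage 2.*

*(ii) Every stationary policy is uniformly ergodic, $\rho$ is stationary for the policy that always takes action 1, and the reward of action 0 is known.*

*(iii) Under Assumption 2, every polynomial-time estimator that observes trajectories of length $T$ achieves $\mathcal E_T(\widehat\pi)\le1/10$ with only negligible probability.*

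We call estimation **intractable** when (iii) holds. The exponent 30 has not been optimized, and it does not affect the threshold.

**Corollary 1.** *Suppose Assumption 2 holds, and fix $\delta\in(0,1)$. Consider efficient families with coverage 2.*

*(i) Estimation is tractable whenever $T\ge H\log2$. It is intractable for a family with $T\ge H^{1-\delta}$.*

*(ii) For $T=1$, estimation is tractable whenever $\|\rho_1^{\rm E}/\rho-1\|_\infty\le H^{-1}$. It is intractable for a family in which $\|\rho_1^\pi/\rho-1\|_\infty\le H^{-1+\delta}$ for every policy.*

**Proof.** The positive statements follow from (3) and Theorem 1. For the negative ones, take $H=N^{\lceil30/\delta\rceil}$ in Theorem 2, with $T=H/N^{30}$ in (i) and $T=1$ in (ii). ∎

The construction works as follows. Each state carries a context $x$, and the secret assigns to it a hidden value $z$ in a set of polynomial size. For each candidate value $c$ there is a ring of states. Moving around the ring earns a reward if $c=z$ and incurs a cost otherwise. We arrange that the entry state of the correct ring has a large value $R$ and all other entry states have value exactly zero.

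A lottery over entry states can then have any bounded nonnegative function of $z$ as its value. By attaching such lotteries to action 0, we can prescribe the choice probabilities, and we prescribe pseudorandom ones. They must be prescribed inside the rings too, because coverage exposes the rings to the estimator. The construction is therefore circular: the prescribed probabilities must reproduce the entry values used to create them. This requires just one equation for each pair $c\ne z$, and we solve it by adjusting a probability that is already exponentially small.

The case $T=1$ contains the whole difficulty. Larger $T$ is handled by inserting waiting periods between decisions.

**Remark 1 (Additional correct data can hurt).** Take $T=1$, and let $d^{\rm E}=(1-\gamma)\sum_t\gamma^t\rho_t^{\rm E}$. If states are sampled from $d^{\rm E}$, the coefficient of $V_\theta(s)$ in (2) becomes $-(1-\gamma)\rho(s)$. Algorithm 1, which does not need to know the sampling distribution, then makes $\mathcal E_\infty$ small in polynomial time. By coverage, $\rho=\frac12d^{\rm E}+\frac12\rho'$ for some distribution $\rho'$. So mixing this tractable sample with an equal share of further genuine expert decisions, without marking which are which, makes estimation intractable.

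## 6. The Case with Bounded Choice Probabilities

In Theorem 2 the horizon grows with $N$ and some choice probabilities are exponentially small. Methods that invert choice probabilities usually exclude the second feature. A gap persists when both are removed.

**Assumption 3 (Noisy sparse parity).** Fix any even $d\ge8$ and any constant $\eta\in(0,1/2)$, and draw $\sigma$ uniformly from $\{\pm1\}^N$. A planted sample is a uniform $d$-tuple $I$ of distinct indices, with the sign $\prod_{l\in I}\sigma_l$ flipped with probability $\eta$. In a null sample the sign is uniform and independent of $I$. Every polynomial-time algorithm given $N^{d/4}$ samples has distinguishing advantage $o(1)$.

Assumptions of this type go back to Alekhnovich (2003). Known efficient algorithms need about $N^{d/2}$ samples, and Feldman, Perkins and Vempala (2015) prove a corresponding lower bound for statistical algorithms.

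**Theorem 3.** *Suppose Assumption 3 holds. For every integer $\kappa\ge1$ there are constants $H,C_r,L_r,\eta>0$, an efficient family of two-action models with these constants, and a distribution of $\theta^*$, with the following properties.*

*(i) We have $p=N^2+1$, $B=O(\sqrt p)$ and $|\mathcal S|=\mathrm{poly}(p)$. The models have coverage 2 and satisfy Theorem 2(ii).*

*(ii) All expert choice probabilities lie in $[\eta,1-\eta]$.*

*(iii) For $T=1$, every polynomial-time estimator given $p^\kappa$ observations achieves $\mathcal E_1(\widehat\pi)\le\eta$ with probability $o(1)$.*

In these models, maximum likelihood reaches error $\eta$ from $\widetilde O(p)$ observations. Algorithm 1 reaches it from $O(p)$ trajectories of the constant length $\lceil H\log2\rceil$. Positivity, coverage and a known reference reward therefore do not make the first stage of a two-step method both statistically and computationally efficient.

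## 7. Extension to the Finite-Horizon Setting

Consider an undiscounted model with stages $0,\dots,h-1$ and terminal value zero. The data are repeated cross-sections: for each $t$, independent pairs with $s\sim\mu_t$ and $a\sim\pi_t^{\rm E}(\cdot|s)$. Coverage $C$ now means that, for $t<t'$, any policy started from $\mu_t$ at stage $t$ has state law at most $C\mu_{t'}$ at stage $t'$. Efficiency is defined with $h$ and $(\mu_t)$ in place of $H$ and $\rho$. Put

$$
\mathcal E(\pi)=\sum_{t<h}\mathbb E_{\mu_t}D_{\rm KL}(\pi_t^{\rm E}\|\pi_t),\qquad G=h(C_r+\log|\mathcal A|).
$$

Here the argument for coverage given in the Introduction can be carried out by fitting the last stage first. The resulting error bound grows geometrically with the number of stages.

**Theorem 4.** *(i) Under coverage $C$, an estimator using $K$ observations and $K$ stochastic gradient steps per stage satisfies*

$$
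\mathbb E\,\mathcal E(\widehat\pi)\le\big(1+C(1+G)\big)^h\,\frac{2hL_rB}{\sqrt K}.
$$

*(ii) Under Assumption 2, there is an efficient two-action family with coverage 2, and a distribution of $\theta^*$, for which every polynomial-time estimator achieves $\mathcal E(\widehat\pi)\le1/10$ with only negligible probability.*

The estimator in (i) completes each observation by simulating the policies already fitted, and then maximizes a surrogate of the type used by Zeng, Hong and Garcia. The completion step follows the ideas of Hotz and Miller (1993) and of expectation-maximization for IRL with hidden data (Bogert et al., 2016). By (ii), no efficient method can replace the exponential factor with a polynomial.

## 8. Conclusions

The concavity of the discounted likelihood comes from the way the agent is observed. Under coverage 2, observing each agent for a constant fraction of the effective horizon makes estimation tractable. Under learning with errors, observing each agent for any smaller power of the horizon does not, even when the sampled states are almost stationary.

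The lower bounds are conditional and worst-case, so they do not imply that any particular empirical model is hard. We leave three questions open. The first is whether the factor $H^\delta$ can be reduced to a constant. The second is whether one discount factor can serve for all $\kappa$ in Theorem 3. The third is whether hardness persists when $d^{\rm E}/\rho$ is bounded below, as well as above, by an absolute constant.

# Appendix

## A. Auxiliary Lemmas

### A.1 A decision process with prescribed choice probabilities

Fix a set $\Omega$ of size $n$, an integer $m\ge1$, and numbers $U\ge M\ge2$. For each $c\in\Omega$, let $\ell_c:\Omega\to[0,U/M]$ satisfy $\ell_c(c)=0$ and $\ell_c(z)\ge1$ for $z\ne c$. Put $D=5mU$ and $\Lambda=8nmD$. For $R\ge\Lambda$, define

$$
\alpha=1-\frac1R,\qquad\zeta=\frac\Lambda R,\qquad g_c(z)=M\ell_c(z)-1-\log(1-e^{-\Lambda}).
$$

Then $\alpha\ge3/4$, $\alpha^m\ge1/2$, and $M-1\le g_c(z)\le U$ for $z\ne c$.

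Numbers $\psi_{c,i}(z)\in(0,1)$, for $c,z\in\Omega$ and $0\le i<m$, are called **admissible** if $\psi_{c,i}(c)=1-e^{-\Lambda}$ and, for all $z\ne c$,

$$
\psi_{c,i}(z)\le1-e^{-U}\ \text{ for all } i,
\tag{4}
$$

$$
\sum_{i<m}\alpha^i\big(g_c(z)+\log\psi_{c,i}(z)\big)=0.
\tag{5}
$$

The **ring process** has states $J=(\Omega\times\mathbb Z_m)\cup\{\bot\}$, actions $\{0,1\}$ and discount factor $\alpha$. For a hidden value $z$, its rewards are

$$
r_z((c,i),1)=-g_c(z),\qquad r_z((c,i),0)=-D,\qquad r_z(\bot,\cdot)=-\log2.
\tag{6}
$$

Let $\nu$ put mass $1/2$ on $\bot$ and spread the rest uniformly over $\Omega\times\mathbb Z_m$.

**Lemma 2.** *For admissible $\psi$ there is a transition kernel on $J$, not depending on $z$, with the following properties.*

*(i) For every $z$, the optimal policy takes action 1 at $(c,i)$ with probability $\psi_{c,i}(z)$ and is uniform at $\bot$. Its value function $W_z$ satisfies $\|W_z\|_\infty\le R$ and $W_z(\bot)=0$.*

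*(ii) Under any policy, the law $\nu_k$ after $k$ steps from $\nu$ satisfies $\|\nu_k/\nu-1\|_\infty\le\min\{1,k\zeta\}$. Action 1 preserves $\nu$.*

**Proof.** We first define the values, and then a kernel that produces them.

*Values.* Set $W_z(\bot)=0$ and $W_z(z,i)=R$ for all $i$. For $c\ne z$ and $0\le i\le m$, set

$$
W_z(c,i)=\alpha^{-i}\sum_{l<i}\alpha^l\big(g_c(z)+\log\psi_{c,l}(z)\big).
$$

By (5), $W_z(c,m)=0=W_z(c,0)$, so $i$ may be read modulo $m$. Also by (5), both $\sum_{l<i}\alpha^lg_c(z)$ and $-\sum_{l<i}\alpha^l\log\psi_{c,l}(z)$ lie in $[0,mU]$. Hence $|W_z(c,i)|\le2mU\le R$ for $c\ne z$. For all $c,z,i$ we have

$$
W_z(c,0)=R\,\mathbf 1\{c=z\},\qquad -g_c(z)+\alpha W_z(c,i+1)=W_z(c,i)+\log\psi_{c,i}(z).
\tag{7}
$$

For $c\ne z$ the second identity follows from the definition. For $c=z$ both sides equal $R+\log(1-e^{-\Lambda})$.

*Kernel.* For $y\in\Omega$, define

$$
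f_{c,i}(y)=W_y(c,i)+\log\big(1-\psi_{c,i}(y)\big)-\alpha(1-\zeta)W_y(c,i+1).
$$

If $y\ne c$, then (4) gives $|f_{c,i}(y)|\le4mU+U\le D$. If $y=c$, then $f_{c,i}(c)=(1-\alpha)(R-\Lambda)\in[0,1]$. Therefore

$$
\omega_{c,i}(y):=\frac{f_{c,i}(y)+D}{\alpha\Lambda}\in\Big[0,\frac1{2nm}\Big].
$$

The state $\bot$ is absorbing. From $(c,i)$, action 1 leads to $(c,i+1)$. Action 0 leads to $(c,i+1)$ with probability $1-\zeta$, and otherwise causes an *exit*. An exit leads to $(y,0)$ with probability $\omega_{c,i}(y)$ for each $y$, and to $\bot$ with the remaining probability, which is at least $1/2$. This kernel does not depend on the hidden value.

*Proof of (i).* By the first identity in (7) and $\zeta R=\Lambda$, action 0 at $(c,i)$, with continuation values $W_z$, is worth

$$
-D+\alpha(1-\zeta)W_z(c,i+1)+\alpha\Lambda\,\omega_{c,i}(z)=W_z(c,i)+\log\big(1-\psi_{c,i}(z)\big).
$$

By the second identity, action 1 is worth $W_z(c,i)+\log\psi_{c,i}(z)$. The log-sum-exp of these two numbers is $W_z(c,i)$. At $\bot$ both actions are worth $-\log2$, and the log-sum-exp is $0$. So $W_z$ is the unique solution of the soft Bellman equations, and the policy is as claimed.

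*Proof of (ii).* Condition on starting outside $\bot$. Each step causes an exit with probability at most $\zeta$, and each exit is final with probability at least $1/2$. The expected number of exits in $k$ steps is therefore at most $\min\{2,k\zeta\}$.

To be at $(c,i)$ after $k$ steps, the process must start at $(c,i-k)$ or make an exit to $(c,0)$. It is sufficient to start at $(c,i-k)$ and make no exit. The conditional probability of $(c,i)$ thus lies between

$$
\frac{(1-k\zeta)_+}{nm}\qquad\text{and}\qquad\frac1{nm}+\frac{\min\{2,k\zeta\}}{2nm}.
$$

The conditional probability of $\bot$ is at most $\min\{1,k\zeta\}$. Removing the conditioning gives the bound. Finally, action 1 rotates each ring and so preserves $\nu$. ∎

### A.2 Adding contexts, waiting periods and resets

Let $X$ be a finite set of contexts, and let $z(x,\sigma)\in\Omega$ be the hidden value of context $x$ under secret $\sigma$. Suppose $\ell_c(z(x,\sigma))$ is a linear function of a vector $\theta(\sigma)\in\Theta$, with coefficients depending only on $(x,c)$. Suppose also that the first coordinate of every $\theta\in\Theta$ is 1. Then (6) extends to rewards $r^x(j,a;\theta)$ that are linear in $\theta$.

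Given $T$ and $H$, choose $R$ so that $\alpha=\gamma^{2T}$. Then $H/(2T)\le R\le H$, and we require $H\ge2\Lambda T$ so that $R\ge\Lambda$.

The **full model** has states $(x,j,\tau)\in X\times J\times\{0,\dots,T-1\}$. Under $\rho$ the coordinates are independent, $j\sim\nu$, and $x$ and $\tau$ are uniform. The reward is $r^x(j,a;\theta)$ if $\tau=0$ and zero otherwise. With probability $1-\gamma$ the next state is drawn from $\rho$, which we call a *reset*. Otherwise $x$ is kept and:

- if $\tau>0$, then $j$ is kept and $\tau$ decreases by one;
- if $\tau=0$, then $j$ makes one step of the ring process and $\tau$ becomes $T-1$.

The expert has $\theta^*=\theta(\sigma)$. Adding a constant to all rewards makes them nonnegative and changes no policy. We omit this constant below.

**Lemma 3.** *For every $\theta$, the policy $\pi_\theta$ is uniform when $\tau>0$. At $(x,j,0)$ it equals the optimal policy of the ring process with rewards $r^x(\cdot,\cdot;\theta)$. The full model satisfies Theorem 2(ii), and for every policy*

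$$
\|\rho_t^\pi/\rho-1\|_\infty\le\min\{1,\;2\Lambda\lceil t/T\rceil T/H\}.
$$

**Proof.** Let $V^x$ be the value function of that ring process. Substitute $V(x,j,\tau)=\gamma^{2\tau}V^x(j)+k_\tau$ into (1). The equations reduce to

$$
k_0=\gamma^2k_{T-1}+\gamma(1-\gamma)\mathbb E_\rho V,\qquad k_\tau=\log2+\gamma^2k_{\tau-1}+\gamma(1-\gamma)\mathbb E_\rho V\quad(\tau>0).
$$

The right-hand side is a $\gamma$-contraction in $(k_\tau)$, so a solution exists. At $\tau=0$ the action values differ from those of the ring process by a constant. At $\tau>0$ the two actions are identical. This proves the first claim.

Resets give $P(\cdot|s,a)\ge(1-\gamma)\rho$, and hence uniform ergodicity. The rest of Theorem 2(ii) follows from Lemma 2(ii) and (6).

For the last claim, condition on the time of the latest draw from $\rho$ up to time $t$, and on the history before that draw. Resets are independent of states and actions, so $x$ and the current $\tau$ remain independent and uniform. Given these, $j$ has made at most $\lceil t/T\rceil$ steps from $\nu$ under some policy. Apply Lemma 2(ii) with $\zeta\le2\Lambda T/H$ and average. ∎

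If $|J|$ and $H$ are polynomially bounded, Lemma 3 shows that $\pi_\theta(\cdot|s)$ can be computed in polynomial time by value iteration on $J$.

### A.3 From an estimator to a distinguisher

A **converter** is a polynomial-time procedure that takes a state $j=(c,i)$ and one sample from a planted or null source, and returns $(x,a)$ with $x$ uniform on $X$. It must satisfy two conditions.

- For a planted source, $\Pr(a=1|x)=\psi_j(z(x,\sigma))$, up to a uniformly negligible error.
- For a null source, $\Pr(a=1|x)=\bar\psi_j$, a known number not depending on $x$.

Below, $\mathbb E_{x,j}$ is the uniform average over $X\times\Omega\times\mathbb Z_m$.

**Lemma 4.** *Suppose the full model is efficient and has a converter. Suppose that, for a constant $v>0$ and all secrets outside a set of negligible probability,*

$$
\mathbb E_{x,j}\big(\psi_j(z(x,\sigma))-\bar\psi_j\big)^2\ge v.
\tag{8}
$$

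*If a polynomial-time estimator using $K$ trajectories achieves $\mathcal E_T\le v/2$ with probability $\epsilon$, then the sources can be distinguished in polynomial time from $KT+N$ samples, with advantage at least $\epsilon$ minus a negligible term.*

**Proof.** We simulate each trajectory using the known kernel. At the start and at each reset, draw $(j,\tau)$ from its law under $\rho$. If $j\ne\bot$, obtain $(x,a)$ from the converter with a new sample, and use $a$ as the action if the clock reaches 0 before the next reset. If $j=\bot$, draw $x$ uniformly. All other actions are fair coins.

Between resets, the clock is 0 at most once in $T$ periods, so no second informative action is needed for the same draw of $x$. By Lemmas 2 and 3, a planted source gives expert trajectories up to negligible total variation distance.

Run the estimator and write $\widehat\psi(x,j)=\widehat\pi(1|x,j,0)$. A trajectory starts with $j\ne\bot$ and $\tau=t$, and has no reset in its first $t$ transitions, with probability $\gamma^t/(2T)$. By Pinsker's inequality,

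$$
\mathcal E_T(\widehat\pi)\ge\sum_{t<T}\frac{\gamma^{2t}}{2T}\cdot2\,\mathbb E_{x,j}(\psi-\widehat\psi)^2\ge\alpha\,\mathbb E_{x,j}(\psi-\widehat\psi)^2 .
$$

So when the estimator succeeds, $\mathbb E_{x,j}(\psi-\widehat\psi)^2\le2v/3$.

Now apply the converter to $N$ new samples with independent uniform $j$, and average the statistic

$$
Z=(a-\bar\psi_j)^2-(a-\widehat\psi(x,j))^2\in[-1,1].
$$

For a planted source, its mean is $\mathbb E_{x,j}(\psi-\bar\psi)^2-\mathbb E_{x,j}(\psi-\widehat\psi)^2$ up to a negligible error. This difference is at least $v/3$ if the estimator succeeds and (8) holds. For a null source, the mean is $-\mathbb E_{x,j}(\bar\psi-\widehat\psi)^2\le0$. Report "planted" if the average exceeds $v/6$. Hoeffding's inequality gives the claim. ∎

## B. Proof of Theorem 1

By the gradient formulas of Sec. 2.1, $\mathbb E[\widehat g_k|\theta_k]=\nabla L_T(\theta_k)$. Also $\|\widehat g_k\|\le2H^2L_r$. Expanding $\|\theta_{k+1}-\theta^*\|^2$ and summing over $k$ gives the usual projected gradient bound

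$$
\frac1K\sum_{k<K}\mathbb E\,\langle\nabla L_T(\theta_k),\theta^*-\theta_k\rangle\le\frac{2H^2L_rB}{\sqrt K}.
\tag{9}
$$

Let $\Gamma_\theta(s)=V_{\theta^*}(s)-V_\theta(s)-\langle\nabla V_\theta(s),\theta^*-\theta\rangle$. Convexity gives $\Gamma_\theta\ge0$. The two rewards differ by at most $C_r$, so $\Gamma_\theta\le2HC_r$. By (2),

$$
L_T(\theta^*)-L_T(\theta)-\langle\nabla L_T(\theta),\theta^*-\theta\rangle=\sum_s\big(\gamma^T\rho_T^{\rm E}(s)-\rho(s)\big)\Gamma_\theta(s)\le2HC_r\Delta_T .
$$

Average this over $\theta=\theta_k$ and use (9). ∎

## C. Proof of Theorem 2

*Contexts and rewards.* Let $x=(x_0,x_1,x_2)$ with each $x_l\in\{0,\dots,b-1\}^N$. Define the integer vector

$$
z(x,\sigma)=\big(\langle x_0,\sigma\rangle,\langle x_1,\sigma\rangle,\langle x_2,\sigma\rangle\big).
$$

Its entries have absolute value at most $N^2b\le q/16$. Take

$$
\Omega=\{-q/16,\dots,q/16\}^3,\qquad\ell_c(z)=\|z-c\|^2,\qquad M=N+1,\qquad U=Mq^2,\qquad m=3q.
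$$

Then $\ell_c(z(x,\sigma))$ is linear in

$$
\theta(\sigma)=(1,\ \sigma/N,\ \sigma\sigma^\top/N^2)\in\Theta:=\{1\}\times[-1,1]^{N+N^2},
$$

with polynomially bounded coefficients. Since $q=O(N^4)$, we have $\Lambda=40nm^2U=O(N^{29})$. So $2\Lambda\le N^{30}$ for large $N$, and the requirement $H\ge2\Lambda T$ holds.

*Pseudorandom tests.* Identify $i\in\{0,\dots,m-1\}$ with a pair $(l,\xi)\in\mathbb Z_3\times\mathbb Z_q$. Let $\mathcal I=\{-q/4,\dots,q/4-1\}\subset\mathbb Z_q$, and define

$$
\lambda_i(z)=\xi z_l+z_{l+1}+b\,z_{l+2}\bmod q,\qquad\beta_{c,i}(z)=\Pr_{e\sim\chi}\big(\lambda_i(z-c)+e\in\mathcal I\big).
$$

Since $|e|\le N\le q/16$, we have $\beta_{c,i}(c)=1$.

For $z\ne c$, choose $l$ with $0<|z_l-c_l|\le q/8$. As $\xi$ varies, $\lambda_{(l,\xi)}(z-c)$ runs over a coset in $\mathbb Z_q$ with spacing $\gcd(q,z_l-c_l)\le q/8$. So some $i$ puts $\lambda_i(z-c)$ within $q/16$ of $q/2$. Let $i^*=i^*(c,z)$ be the first such index. Then $\beta_{c,i^*}(z)=0$.

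*Admissible probabilities.* Set $\psi_{c,i}(c)=1-e^{-\Lambda}$. For $z\ne c$ and $i\ne i^*$, let $\psi_{c,i}(z)$ be $\beta_{c,i}(z)$ clipped to $[e^{-N},1-e^{-N}]$. Define $\psi_{c,i^*}(z)$ by (5).

Since $g_c(z)\ge N$, every term of (5) with $i\ne i^*$ is nonnegative. The remaining term is therefore nonpositive, which gives $0<\psi_{c,i^*}(z)\le e^{-g_c(z)}\le e^{-N}$. Thus (4) holds, $\psi$ is admissible, and

$$
|\psi_{c,i}(z)-\beta_{c,i}(z)|\le e^{-N}\quad\text{for all }c,i,z.
\tag{10}
$$

The ring process has polynomial size. Its kernel is given by explicit formulas that do not involve $\sigma$ and can be evaluated to any precision in polynomial time. By Lemma 3, the full model is efficient and satisfies (i) and (ii).

*The converter.* We absorb a linear function of the secret into the sample, a device from circular-secure encryption (Applebaum et al., 2009). Given $j=(c,i)$ with $i=(l,\xi)$ and a sample $(w,y)$, draw $x_l$ uniformly. Let $x_{l+1}$ and $x_{l+2}$ be the coordinatewise base-$b$ digits of $w-\xi x_l\bmod q$, so that

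$$
w\equiv\xi x_l+x_{l+1}+b\,x_{l+2}\pmod q.
$$

Return $x$ and $a=\mathbf 1\{y-\lambda_i(c)\in\mathcal I\}$.

Since $w$ is uniform and $q=b^2$, the context $x$ is uniform. Moreover $\langle w,\sigma\rangle\equiv\lambda_i(z(x,\sigma))$. For a planted source, $\Pr(a=1|x)=\beta_j(z(x,\sigma))$, which suffices by (10). For a null source, $a$ is a fair coin independent of $x$, so $\bar\psi_j=1/2$.

Except with exponentially small probability, $\sigma$ has an odd entry. Then $\langle w,\sigma\rangle$ is uniform on $\mathbb Z_q$, so $\beta_j(z(x,\sigma))\in\{0,1\}$ for all but a fraction $4N/q$ of contexts. The left side of (8) is thus $1/4-o(1)$. Lemma 4 with $v=1/5$ and Assumption 2 give (iii). ∎

## D. Proof of Theorem 3

*Contexts and rewards.* Let $d=8\kappa+4$ and $k=d+4$. Let $\Omega$ be $\{\pm1\}^k$ with $z$ and $-z$ identified, so $n=2^{k-1}$. A context consists of distinct indices $x_1,\dots,x_k\in\{1,\dots,N\}$ and signs $\xi\in\{\pm1\}^k$. Its hidden value has entries $z_l=\xi_l\sigma_{x_l}$. Take

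$$
\ell_c(z)=k^2-\langle c,z\rangle^2,\quad M=2k+3,\quad U=Mk^2,\quad m=n-1,\quad T=1,\quad H=2\Lambda,\quad\eta=e^{-\Lambda}.
$$

These numbers depend only on $\kappa$. The function $\ell_c(z(x,\sigma))$ is linear in $\theta(\sigma)=(1,\sigma\sigma^\top)\in\Theta:=\{1\}\times[-1,1]^{N^2}$, with a constant number of nonzero bounded coefficients.

*Tests.* For $S\subset\{1,\dots,k\}$ with $|S|=d$, the product $z_S=\prod_{l\in S}z_l$ is well defined on $\Omega$ because $d$ is even. We claim that any two pairs $u\ne u'$ and $y\ne y'$ in $\Omega$ are separated by a common $S$, meaning $u_S\ne u'_S$ and $y_S\ne y'_S$.

To see this, fix representatives and let $A$ and $A'$ be the sets of coordinates where the two pairs differ. Both are nonempty proper subsets. The complete bipartite graph between $A$ and its complement is connected, so one of its edges has exactly one endpoint in $A'$. Start with the two endpoints of this edge. While fewer than $d$ coordinates have been chosen, at least five remain, so two of them agree in their membership of both $A$ and $A'$. Add these two. The final set meets both $A$ and $A'$ in an odd number of points, which proves the claim.

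Fix $c$ and list the other points of $\Omega$ as $y^0,\dots,y^{m-1}$. Let $\mathcal F_i=\{S:|S|=d,\ y^i_S\ne c_S\}$. Let $\beta_{c,i}(z)$ be the fraction of $S\in\mathcal F_i$ with $z_S=c_S$. Then $\beta_{c,i}(c)=1$ and $\beta_{c,i}(y^i)=0$. For any other $z$, apply the claim to $(c,y^i)$ together with $(c,z)$, and then together with $(y^i,z)$. This gives

$$
2^{-k}\le\beta_{c,i}(z)\le1-2^{-k}.
\tag{11}
$$

*Admissible probabilities.* For $w\in[M-1,2mU]^m$, define

$$
\psi_{c,i}(z)=(1-\eta)\,\beta_{c,i}(z)+e^{-w_i}\big(1-\beta_{c,i}(z)\big)\in[\eta,1-\eta].
$$

Then $\psi_{c,i}(c)=1-e^{-\Lambda}$. For $z\ne c$ we have $1-\psi_{c,i}(z)\ge2^{-k-1}\ge e^{-U}$, which is (4). Equation (5) at $z=y^i$ reads

$$
w_i=F_i(w):=g_c(y^i)+\sum_{l\ne i}\alpha^{l-i}\big(g_c(y^i)+\log\psi_{c,l}(y^i)\big).
$$

By (11), $\psi_{c,l}(y^i)\ge2^{-k-1}$ for $l\ne i$. Each summand therefore lies in $[0,2U]$, and $F$ maps $[M-1,2mU]^m$ into itself. Furthermore,

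$$
\sum_l|\partial F_i/\partial w_l|\le m\,2^{k+2}e^{1-M}\le1/2.
$$

So $F$ is a contraction, and iteration computes its fixed point to any precision. Using this fixed point for each $c$ makes $\psi$ admissible. Lemmas 2 and 3 now give efficiency, (i) and (ii).

*The converter.* Given $j=(c,i)$ and a sample with tuple $I$ and sign $o$, draw $S$ uniformly from $\mathcal F_i$. Place $I$ at the positions in $S$, fill the other positions with uniformly chosen unused indices, and draw $\xi$ uniformly. The context is uniform and independent of $S$.

Let $a'=\mathbf 1\{o\,\xi_S=c_S\}$. For a planted source with noise rate $\eta$, given the context and $S$, the mean of $a'$ is $1-\eta$ if $z_S=c_S$ and $\eta$ otherwise.

Let $\varphi$ be the affine function with $\varphi(1-\eta)=1-\eta$ and $\varphi(\eta)=e^{-w_i}$. Its slope lies in $[0,1]$ and $e^{-w_i}\ge\eta$, so $\varphi(0),\varphi(1)\in[0,1]$. Return $a=1$ with probability $\varphi(a')$. Averaging over $S$ gives exactly $\psi_j(z)$ for a planted source. For a null source it gives $\bar\psi_j=\varphi(1/2)$.

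The hidden value is uniform on $\Omega$, and $\psi_{c,i}(c)-\psi_{c,i}(y^i)\ge1/2$. So (8) holds with $v=1/(8n)\ge2\eta$. For large $N$ we have $p^\kappa+N\le N^{d/4}$. Lemma 4 and Assumption 3 give (iii). ∎

## E. Proof of Theorem 4

### E.1 Proof of (i)

We use a standard comparison. If $u=\log(\pi'/\pi)\le G$ pointwise, then

$$
D_{\rm KL}(\pi'\|\pi)=\mathbb E_\pi\!\int_0^u ye^y\,dy\le(1+G)\,\mathbb E_\pi\!\int_0^u(e^y-1)\,dy=(1+G)\,D_{\rm KL}(\pi\|\pi').
\tag{12}
$$

The inequality holds because both integrands have the sign of $y$, and their ratio is $y/(1-e^{-y})\le1+\max\{y,0\}$. Since $0\le Q\le V\le G$, all expert probabilities are at least $e^{-G}$. So (12) applies with $\pi=\pi^{\rm E}_t(\cdot|s)$.

Suppose $\widehat\pi_{t+1},\dots,\widehat\pi_{h-1}$ have been chosen. Let $\widehat Q_{\theta,t}(s,a)$ be $r(s,a;\theta)$ plus the expected reward and entropy from following these policies afterwards. It is affine in $\theta$. Telescoping as in Lemma 1 gives

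$$
Q_{\theta,t}(s,a)-\widehat Q_{\theta,t}(s,a)=\mathbb E^{\widehat\pi}\Big[\sum_{t'>t}D_{\rm KL}\big(\widehat\pi_{t'}(\cdot|s_{t'})\|\pi_{\theta,t'}(\cdot|s_{t'})\big)\,\Big|\,s,a\Big]\ge0.
\tag{13}
$$

Define the convex function

$$
\Phi_t(\theta)=\mathbb E_{s\sim\mu_t,\,a\sim\pi_t^{\rm E}}\big[V_{\theta,t}(s)-\widehat Q_{\theta,t}(s,a)\big].
$$

One observation, one simulation of $\pi_\theta$ and one simulation of $\widehat\pi$ give an unbiased gradient of norm at most $2hL_r$. As in (9), the average $\widehat\theta_t$ of $K$ projected gradient iterates satisfies

$$
\mathbb E[\Phi_t(\widehat\theta_t)-\Phi_t(\theta^*)]\le\epsilon_0:=2hL_rB/\sqrt K.
$$

Set $\widehat\pi_t=\pi_{\widehat\theta_t,t}$, and let $e_t$ be the expected stage-$t$ term of $\mathcal E(\widehat\pi)$.

The function $\Phi_t(\theta)$ is the expected negative log-likelihood at stage $t$ plus the mean of (13). At $\widehat\theta_t$ we discard that nonnegative mean. At $\theta^*$ we bound it by coverage and (12). This gives

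$$
e_t\le\epsilon_0+C(1+G)\sum_{t'>t}e_{t'}.
$$

Backward induction yields $\sum_te_t\le\epsilon_0\,(1+C(1+G))^h$. ∎

### E.2 Proof of (ii)

Use the contexts, rewards and ring process of Appendix C with $R=\Lambda$, and set $h=NR$. The states are $(x,j)$, with no clock and no resets. At each step $j$ moves to $\bot$ with probability $1-\alpha$, and otherwise follows the ring kernel. Backward induction on $J$ computes $\pi_\theta$, so the family is efficient.

Let $\mu_t$ make $x$ uniform and, independently, give $j$ total mass $\alpha^t/2$ spread uniformly outside $\bot$. Starting from $\mu_t$, the added move to $\bot$ is avoided for $t'-t$ steps with probability $\alpha^{t'-t}$. By Lemma 2(ii), each state outside $\bot$ then has probability at most twice its mass under $\mu_{t'}$. The same holds for the states $(x,\bot)$, because $\mu_{t'}$ gives $\bot$ mass at least $1/2$. So the model has coverage 2.

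The value of $\bot$ is zero at every stage. Backward induction is therefore value iteration for the ring process with discount factor $\alpha$, started at zero. Since $\|W_z\|_\infty\le R$, the stage-$t$ action values are within $R\alpha^{h-t}$ of the stationary ones. The expert's probabilities at stage $t$ are thus within $R\alpha^{h-t}$ of $\psi$.

A stage-$t$ observation lies outside $\bot$ with probability $\alpha^t/2$. Replacing the expert by $\psi$ changes its law in total variation by at most $R\alpha^h\le Re^{-N}$. Hence the converter of Appendix C simulates all the data with negligible error.

By Pinsker's inequality at stage 0, $\mathcal E(\widehat\pi)\le1/10$ implies $\mathbb E_{x,j}(\psi-\widehat\psi)^2\le1/10+o(1)$, where $\widehat\psi(x,j)=\widehat\pi_0(1|x,j)$. For large $N$ this is below $2v/3$ with $v=1/5$. The test in the proof of Lemma 4 then applies unchanged, and Assumption 2 gives the claim. ∎
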